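# Atypical Correlations of Sequentially Generated Tensor Network States at Large Bond Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor network states generated by independent Haar-random gates are short-range correlated on average. Haag, Baccari, and Styliaris deduced that correlations at distance $r$ exceed $e^{-(1-\varepsilon)r/\xi}$, up to a constant factor, with probability at most $e^{-\varepsilon r/\xi}$, where $\xi$ is the average correlation length. We determine how far this bound can be improved. For fixed physical dimension $d$, fixed subsystem sizes, and fixed $0<\varepsilon<1$, we find the exact exponent of the probability when first $r$ and then the bond dimension $D$ tend to infinity. For matrix product states, the exponent per site is $D$ times an explicit function of $\varepsilon$. This function is linear up to a critical point, reflecting a first-order transition in the moments of the correlations at an order proportional to $D$. For two-dimensional isometric tensor network states, with subsystems touching the orthogonality hypersurface, the exponent per column is $d^{(1+\varepsilon)/2}D^{(3+\varepsilon)/2}$ for every fixed height of the subsystems. The same exponents govern the squared Hilbert-Schmidt distance, the squared trace distance, and the von Neumann mutual information. They are attained by realizations in which one isolated eigenvalue carries the correlations.

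## I. INTRODUCTION

Random ensembles separate the generic properties of many-body states from the exceptional ones. To make this separation quantitative, one needs to know how rare the exceptions are. For tensor network states, the natural exceptions are those whose correlations reach unusually far.

Matrix product states (MPS) and two-dimensional isometric tensor network states (isoTNS) are outputs of sequential quantum circuits [1–3]. Drawing the gates from the Haar measure turns both families into ensembles [4,5]. Haag, Baccari, and Styliaris [5] computed the average correlation lengths $\xi_{\rm 1D}$ and $\xi_{\rm 2D}$ for independent gates. From Markov's inequality, they obtained bounds of the form

$$
\Pr\left\{\mathcal C(A:B)\ge K e^{-(1-\varepsilon)r/\xi}\right\}\le e^{-\varepsilon r/\xi} \tag{1}
$$

for measures of correlation $\mathcal C$ between subsystems $A$ and $B$ at distance $r$ (their Corollaries 1–3, 6, and 7). For the von Neumann mutual information, their bound is restricted to one dimension and rests on a conjecture and a replica limit.

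Other work establishes exponential decay for general ensembles. Almost-sure decay is known for ergodic sequences of tensors [6,7]. For independent tensors, Pathirana and Werner [8, Theorem D] prove an exponentially small failure probability with an unspecified exponent. Translation-invariant ensembles at large dimensions have been studied through their transfer operators [9–11]. We know of no earlier lower bound that identifies the exponent of the probability in Eq. (1), or its order in the bond dimension $D$.

Here, we prove upper and lower bounds that match as $D\to\infty$. The exponent $\varepsilon/\xi$ in Eq. (1) stays bounded in one dimension and grows as $\log D$ in two. We show that the true exponents grow as $D$ and $D^{(3+\varepsilon)/2}$, and we find the constants. Both are far below the number of parameters of a gate, which is of order $D^2$ and $D^4$, respectively.

Several ideas come from other settings. That moving one eigenvalue of a random matrix is much cheaper than moving its whole spectrum is classical [12], and spherical averages are an established tool for studying such events [13]. The competition between a mean and a single large term in high moments is familiar from multiplicative cascades [14]. In two dimensions, we read gates sideways, as is done for dual-unitary circuits [15], and we compare Haar and Gaussian matrices through the polar decomposition, as in Ref. [16].

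Section II fixes the setting, and Sec. III summarizes the results. Sections IV and V treat one and two dimensions, and Sec. VI concludes. Two technical proofs are given in the Appendices.

## II. PRELIMINARIES

### A. Tensor network states

Let $d,D\ge2$. A random MPS is generated from left to right by independent Haar-random isometries $V:\mathbb C^D\to\mathbb C^d\otimes\mathbb C^D$, starting from the bond state $|0\rangle$.

A random isoTNS has an independent Haar-random isometry $V:\mathbb C^D\otimes\mathbb C^D\to\mathbb C^d\otimes\mathbb C^D\otimes\mathbb C^D$ at each site of a rectangular lattice. The inputs are the left and lower bonds. The outputs are the physical site and the right and upper bonds. Inputs at the boundary are set to $|0\rangle$. The bottom row, which we call row 1, belongs to the orthogonality hypersurface. If its upper bonds are counted as physical, it is a random MPS of physical dimension $dD$.

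We use the geometry of Ref. [5, Fig. 2]. The subsystems $A$ and $B$ have fixed widths, occupy rows $1,\dots,h$, and are separated by $r$ columns, with $A$ on the left. The lattice extends to the right of $B$ and, in two dimensions, above row $h$. For MPS, $h=1$ and a column is a site. All bounds are uniform in the number of columns to the left of $A$.

To treat both cases together, we set $q=d$ for MPS and $q=dD$ for isoTNS, and we write

$$
n=qD,\qquad \mu=\frac{q(D^2-1)}{n^2-1}. \tag{2}
$$

The average correlation length $\xi$ of Ref. [5] is given by $\mu=e^{-1/\xi}$ in both cases.

### B. Quantifying correlations

With $\Delta=\varrho_{AB}-\varrho_A\otimes\varrho_B$, let $N=\|\Delta\|_2^2$ and $T=\|\Delta\|_1/2$. Let $I$ be the von Neumann mutual information of $A$ and $B$. Logarithms are natural. By Pinsker's inequality,

$$
N\le 4T^2\le 2I. \tag{3}
$$

It therefore suffices to bound $N$ from below and $I$ from above.

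### C. Transfer maps

The first $h$ gates of a column define a channel on the $h$ horizontal bonds. We denote its unital adjoint by $\mathcal T$. For $h=1$,

$$
\mathcal T(X)=V^\dagger(\mathbb 1_q\otimes X)V,
$$

where $V$ is a Haar-random $n\times D$ isometry. Let $X^\circ$ be the traceless part of $X$. Unitality gives $\mathcal T(X)^\circ=\mathcal T(X^\circ)^\circ$.

We number the separating columns from $B$ toward $A$ and define

$$
\eta_r=\max_{X=X^\dagger,\ \|X\|_2=1}\|\mathcal T_r\cdots\mathcal T_1(X)^\circ\|_2,\qquad 
\zeta_k=\limsup_{r\to\infty}\,[\eta_r]_k^{1/r}.
$$

Here and below, $[Z]_k=(\mathbb E|Z|^k)^{1/k}$ for real $k\ge 1$.

For $h=1$ and traceless Hermitian $X$, the twofold twirl gives

$$
\mathbb E\|\mathcal T(X)\|_2^2=\frac{qD^2-1}{n^2-1}\|X\|_2^2\le\frac{\|X\|_2^2}{q},\qquad
\mathbb E\|\mathcal T(X)^\circ\|_2^2=\mu\|X\|_2^2. \tag{4}
$$

### D. Concentration

A Gaussian matrix $G$ always has independent standard complex Gaussian entries. Let $f\ge0$ be $L$-Lipschitz in the Hilbert-Schmidt norm, and let $V$ be a Haar-random isometry with $n$ rows. Concentration of measure [17,18] gives, with a universal constant $C$,

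$$
[f(G)]_k\le\mathbb Ef(G)+CL\sqrt k,\qquad [f(V)]_k\le\mathbb Ef(V)+CL\sqrt{k/n}. \tag{5}
$$

Positive constants $C$ and $c$ may change from line to line. They never depend on $r$.

## III. SUMMARY OF RESULTS

**Definition 1.** Fix $\mathcal C\in\{N,T^2,I\}$, $K>0$, and $0<\varepsilon<1$. The rates $R_-$ and $R_+$ are the lower and upper limits, as $r\to\infty$, of

$$
-\frac1r\log\Pr\left\{\mathcal C\ge Ke^{-(1-\varepsilon)r/\xi}\right\}.
$$

We write $R\simeq f(D)$ if both $R_-/f(D)$ and $R_+/f(D)$ tend to $1$ as $D\to\infty$, with $d$, $\varepsilon$, and the sizes of $A$ and $B$ fixed.

Equation (1) gives $R_-\ge\varepsilon/\xi$. An upper bound on $R_+$ limits every possible improvement of it.

### A. Results in one dimension (MPS)

The answer involves the functions

$$
F(p)=-\log(dp)-(d-1)\log\frac{d(1-p)}{d-1},
$$

$$
\Lambda(\kappa)=(1+\kappa)\log(1+\kappa)-(d+\kappa)\log(d+\kappa)+d\log d.
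$$

They are related by

$$
\Lambda(\kappa)=\max_{0<p<1}\,[\kappa\log p-F(p)],\qquad\text{with the maximum at } p_\kappa=\frac{1+\kappa}{d+\kappa}. \tag{6}
$$

The function $\Lambda$ is strictly convex and vanishes at $0$. Its derivative $\log p_\kappa$ increases from $-\log d$ to $0$. Hence there is a unique $\kappa_*>0$ with

$$
\Lambda(\kappa_*)=-\frac{\kappa_*}{2}\log d. \tag{7}
$$

Convexity also gives $p_*:=p_{\kappa_*}>d^{-1/2}$, which is equivalent to $\kappa_*>\sqrt d$. Define $\varepsilon_*\in(0,1)$ by $p_*=d^{-(1-\varepsilon_*)/2}$.

We prove that $R\simeq DJ(\varepsilon)$ (Result 1), where

$$
J(\varepsilon)=\begin{cases}\tfrac12\kappa_*\,\varepsilon\log d,&\varepsilon\le\varepsilon_*,\\[2pt] F\big(d^{-(1-\varepsilon)/2}\big),&\varepsilon\ge\varepsilon_*.\end{cases} \tag{8}
$$

For qubits, $\kappa_*\approx3.56$ and $\varepsilon_*\approx0.43$. Since $1/\xi_{\rm 1D}\to\log d$, the exponent in Eq. (1) can then be multiplied by about $1.78D$ for $\varepsilon\le\varepsilon_*$ and large $D$, and by no more.

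The constant $\kappa_*$ also locates a transition in the moments of the trace distance. At large $D$, the norms $[T]_{\kappa D}$ share one decay length for all $\kappa\le\kappa_*$. Beyond $\kappa_*$, the decay length is strictly larger (Result 2).

### B. Results in two dimensions (isoTNS)

For every fixed height $h$, we prove (Result 3) that

$$
R\simeq d^{(1+\varepsilon)/2}D^{(3+\varepsilon)/2}. \tag{9}
$$

The power of $D$ now depends on the size of the deviation. The rate is attained by conditioning only the gates of the bottom row.

### C. Further discussion

The following picture guides the proofs. An observable on $B$ is transported toward $A$ by the maps $\mathcal T$. At large $D$, its Hilbert-Schmidt norm typically shrinks by a factor $q^{-1/2}$ per site. An isolated eigenvalue typically shrinks faster, by a factor $1/q$. That factor, however, is set by the overlap of a single vector with the range of $V$. It is therefore comparatively cheap to raise it to a value $p>q^{-1/2}$.

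In one dimension, the logarithmic cost is $DF(p)$ per site. This cost is already positive at $p=d^{-1/2}$, where nothing has been gained. A small deviation is thus best produced by using the finite value $p_*$ on a fraction $\varepsilon/\varepsilon_*$ of the sites. This explains the linear branch of Eq. (8).

In two dimensions, the required value $p\approx(dD)^{-(1-\varepsilon)/2}$ is small. Its cost is $np=dD^2p$, which is Eq. (9).

## IV. ATYPICAL CORRELATIONS IN ONE DIMENSION

The first three subsections develop tools that hold at finite $D$ and also serve in two dimensions.

### A. Constructing slowly decaying correlations

The squared norm $g$ of the projection of a fixed unit vector in $\mathbb C^n$ onto a uniformly random $D$-dimensional subspace has the distribution $\mathrm{Beta}(D,n-D)$. Let

$$
\theta=\frac{n-q}{n-1}\ge1-\frac1D.
$$

**Proposition 1.** For either ensemble, there is $c>0$, depending only on $d$, $D$, and the sizes of $A$ and $B$, such that the following holds. For $0<p<1$ and integers $0\le m\le r$, set $\nu=c(\theta p)^{2m}\mu^{r-m}$. There is an event $\mathcal E$ with

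$$
\Pr(\mathcal E)=\Pr(g\ge p)^m,\qquad \mathbb E(N\mid\mathcal E)\ge\nu. \tag{10}
$$

Consequently,

$$
\Pr(N\ge\nu/2)\ge\frac\nu8\Pr(g\ge p)^m. \tag{11}
$$

*Proof.* We use only the bottom row and proceed in three steps.

**Step 1.** We reduce $N$ to the norm of a transported observable. Let $O$ be the projector $|1\rangle\langle1|$ on a physical site, regarded as an operator on $\mathbb C^q$. Let $V_A$ be the isometry at the last site of $A$, and let $\varrho$ be the bond state entering it. Let $V_B$ be the isometry at the first site of $B$. Define

$$
X_0=\big(V_B^\dagger(O\otimes\mathbb 1)V_B\big)^\circ,\qquad X_t=\mathcal T_t(X_{t-1})^\circ,
$$

$$
Y=\operatorname{tr}_{\mathbb C^q}\!\big[\big((O-\langle O\rangle)\otimes\mathbb 1\big)V_A\varrho V_A^\dagger\big],
$$

where $\langle O\rangle$ is evaluated at the site of $V_A$. The connected correlation function of $O$ at the two sites is $\operatorname{tr}(YX_r)$. By the Cauchy-Schwarz inequality, $N\ge c\,[\operatorname{tr}(YX_r)]^2$.

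The matrix $Y$ is Hermitian, traceless, and independent of all gates to the right of $A$. Its law is invariant under unitary conjugation. Averaging over $Y$ therefore gives

$$
\mathbb E_Y[\operatorname{tr}(YX_r)]^2=\frac{\mathbb E\|Y\|_2^2}{D^2-1}\|X_r\|_2^2.
$$

To see that the prefactor is positive, take an eigenbasis $e_i$ of $\varrho$ whose first eigenvalue $\varrho_1$ is positive. Consider

$$
V_Ae_1=\frac{|0\rangle e_1+|1\rangle e_2}{\sqrt2},\qquad V_Ae_i=|0\rangle e_i\quad(i\ge2),
$$

with unit vectors $|0\rangle$ and $|1\rangle$ in the kernel and range of $O$. Then $Y_{11}=-\varrho_1^2/4\ne0$. By continuity and compactness, the average of $\|Y\|_2^2$ over $V_A$ is bounded below uniformly in $\varrho$. The same isometry, used as $V_B$, shows that $X_0\neq0$ with positive probability.

**Step 2.** We follow the largest eigenvalue $\lambda_t\ge0$ of $X_t$. Condition on $V_B,V_1,\dots,V_{t-1}$. Choose a top unit eigenvector $e$ of $X_{t-1}$, and put

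$$
f=|0\rangle\otimes e,\qquad \Pi=V_tV_t^\dagger,\qquad g_t=f^\dagger\Pi f,\qquad w=\Pi f/\sqrt{g_t}.
$$

The conditional law of $g_t$ is that of $g$. The unit vector $w$ lies in the range of $V_t$, so $H=\mathbb 1_q\otimes X_{t-1}$ satisfies

$$
\lambda_t\ge w^\dagger Hw-\operatorname{tr}(\Pi H)/D.
$$

Given $g_t$, the law of $\Pi$ is invariant under all unitaries that fix $f$. For both $Q=ww^\dagger$ and $Q=\Pi$, we have $f^\dagger Qf=g_t$, and hence

$$
\mathbb E(Q\mid g_t)=g_tff^\dagger+\frac{\operatorname{tr}Q-g_t}{n-1}(\mathbb 1-ff^\dagger).
$$

Since $\operatorname{tr}H=0$ and $f^\dagger Hf=\lambda_{t-1}$,

$$
\mathbb E(\lambda_t\mid g_t)\ge\lambda_{t-1}\left[g_t-\frac{1-g_t}{n-1}-\frac1D\left(g_t-\frac{D-g_t}{n-1}\right)\right]=\theta g_t\lambda_{t-1}. \tag{12}
$$

**Step 3.** Let $\mathcal E=\{g_1,\dots,g_m\ge p\}$, which has the stated probability. Iterating Eq. (12) gives $\mathbb E(\lambda_m\mid\mathcal E)\ge(\theta p)^m\mathbb E\lambda_0$. By Jensen's inequality,

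$$
\mathbb E(\|X_m\|_2^2\mid\mathcal E)\ge c(\theta p)^{2m}.
$$

By Eq. (4), each of the remaining $r-m$ sites multiplies this expectation by $\mu$. Together with Step 1, this proves Eq. (10).

Finally, $N\le4$ implies $\nu\le\nu/2+4\Pr(N\ge\nu/2\mid\mathcal E)$. This gives Eq. (11). ∎

The factor $\nu/8$ in Eq. (11) will be negligible on the scale of our rates.

### B. High moments of the transfer map

We now show that no other mechanism does substantially better.

**Proposition 2.** There is a universal constant $C$ such that, for $h=1$, all $q,D\ge2$, and all $k\ge D$,

$$
\zeta_k\le\max\left\{q^{-1/2},[g]_k\right\}+C\sqrt{k/n}\,D^{-1/4}. \tag{13}
$$

*Proof.* Fix a traceless Hermitian $X$, and set $Y=\mathcal T(X)$ and $s=\sqrt{k/n}$. We track two norms at once.

**Step 1.** The function $V\mapsto\|Y\|_2$ is $2\|X\|_\infty$-Lipschitz. Equations (4) and (5) give

$$
\big[\|Y\|_2\big]_k\le q^{-1/2}\|X\|_2+Cs\|X\|_\infty. \tag{14}
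$$

**Step 2.** We relate the operator norm to a spherical average. Let $z\in\mathbb C^m$ be Gaussian, and put $\gamma_m=[\,|z|^2]_k$. The uniform unit vector $v=z/|z|$ is independent of $|z|$. Hence, for Hermitian $H$,

$$
[v^\dagger Hv]_k=[z^\dagger Hz]_k/\gamma_m.
$$

In particular, $[g]_k=\gamma_D/\gamma_n$. From $\gamma_m^k=\Gamma(m+k)/\Gamma(m)$ and $k\ge D\ge2$, we get

$$
\gamma_n\ge n,\qquad \gamma_D\le2k,\qquad ck\le\gamma_1-1\le k.
$$

If $H$ is traceless with eigenvalues $x_i$, then $z^\dagger Hz$ has the law of $\sum_ix_i(E_i-1)$, with independent standard exponential variables $E_i$. We claim that

$$
(\gamma_1-1)\|H\|_\infty\le[z^\dagger Hz]_k\le(\gamma_1+1)\|H\|_\infty+C\sqrt k\,\|H\|_2. \tag{15}
$$

For the lower bound, average out all terms except one with the largest $|x_i|$, and use Jensen's inequality.

For the upper bound, note that $\log\mathbb Ee^{u(E_i-1)}\le u^2/[2(1-|u|)]$ for $|u|<1$. The Chernoff bound [17, Sec. 2.4] then gives

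$$
\Pr\left\{|z^\dagger Hz|>\sqrt{2t}\,\|H\|_2+t\|H\|_\infty\right\}\le2e^{-t}.
$$

Thus $|z^\dagger Hz|$ is stochastically dominated by the displayed threshold evaluated at $t=E_1+\log2$. This proves Eq. (15).

**Step 3.** Take $v$ uniform in $\mathbb C^D$ and independent of $V$. Then $Vv$ is uniform in $\mathbb C^n$. We apply the lower bound in Eq. (15) to $Y^\circ$ and the upper bound to $\mathbb 1_q\otimes X$. Using also $|\operatorname{tr}Y|/D\le\|Y\|_2/\sqrt D$, we obtain

$$
\frac{\gamma_1-1}{\gamma_D}\big[\|Y^\circ\|_\infty\big]_k\le[v^\dagger Y^\circ v]_k\le\frac{(\gamma_1+1)\|X\|_\infty+C\sqrt{kq}\,\|X\|_2}{\gamma_n}+\frac{\big[\|Y\|_2\big]_k}{\sqrt D}.
$$

Insert Eq. (14) and the bounds on $\gamma_m$. Since $\sqrt{kq}/n=s/\sqrt D$ and $1/n\le1/\sqrt n\le s/\sqrt D$,

$$
\big[\|Y^\circ\|_\infty\big]_k\le\left([g]_k+\frac{Cs}{\sqrt D}\right)\|X\|_\infty+\frac{Cs}{\sqrt D}\|X\|_2. \tag{16}
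$$

**Step 4.** Define $\|X\|_\star=\|X\|_2+D^{1/4}\|X\|_\infty$. Equations (14) and (16), with $\|Y^\circ\|_2\le\|Y\|_2$, show that $[\|Y^\circ\|_\star]_k$ is at most $\|X\|_\star$ times the right-hand side of Eq. (13). By independence, this estimate can be iterated over the $r$ sites. Summing over an orthonormal basis of traceless Hermitian matrices bounds $[\eta_r]_k$ and proves the claim. ∎

### C. From moments to probabilities

The same moments control all three measures of correlation. We prove the following in Appendix A.

**Lemma 1.** For either ensemble and fixed $d$, $D$, and subsystem sizes, $T\le C\eta_r$. Moreover, for every $k\ge1$ and each $\mathcal C\in\{N,T^2,I\}$,

$$
R_-\ge k\log\frac{\mu^{(1-\varepsilon)/2}}{\zeta_k}. \tag{17}
$$

### D. The optimal rate

**Result 1.** Fix $d\ge2$, $0<\varepsilon<1$, and the sizes of $A$ and $B$. For each $\mathcal C\in\{N,T^2,I\}$, the random MPS ensemble satisfies $R\simeq DJ(\varepsilon)$, with $J$ defined in Eq. (8).

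*Proof.* Put $y=d^{-(1-\varepsilon)/2}$, the limit of $\mu^{(1-\varepsilon)/2}$ as $D\to\infty$.

**Step 1.** The density of $g$ is proportional to $p^{D-1}(1-p)^{(d-1)D-1}$. For $1/d<p<1$ and $\kappa>0$, Laplace's method and Eq. (6) give

$$
\frac1D\log\Pr(g\ge p)\to-F(p),\qquad \log[g]_{\kappa D}\to\frac{\Lambda(\kappa)}\kappa. \tag{18}
$$

**Step 2.** We bound the probability from above. Take $k=\kappa D$ with $\kappa\ge\kappa_*>1$. Then $\Lambda(\kappa)/\kappa\ge-\frac12\log d$, and the error term in Eq. (13) tends to zero. Lemma 1 gives

$$
\liminf_{D\to\infty}R_-/D\ge\kappa\log y-\Lambda(\kappa).
$$

If $y\le p_*$, choose $\kappa=\kappa_*$. Otherwise, choose $\kappa$ with $p_\kappa=y$. By Eqs. (6) and (7), the right-hand side equals $J(\varepsilon)$ in both cases.

**Step 3.** We bound the probability from below. Choose $p$ and $\varphi$ with

$$
\max\{y,p_*\}<p<1,\qquad \frac{\log(y\sqrt d)}{\log(p\sqrt d)}<\varphi<1.
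$$

Apply Proposition 1 with $m=\lceil\varphi r\rceil$. For large $D$, we have $(\theta p)^{2\varphi}\mu^{1-\varphi}>\mu^{1-\varepsilon}$. Hence $\nu/2\ge K\mu^{(1-\varepsilon)r}$ for large $r$. Equations (3) and (11) give

$$
R_+\le-\varphi\log\Pr(g\ge p)+\log(1/\mu).
$$

Thus $\limsup_DR_+/D\le\varphi F(p)$. Let $\varphi$ and then $p$ decrease to their lower limits. If $y\ge p_*$, the bound becomes $F(y)$. If $y\le p_*$, the identity $F(p_*)=\kappa_*\log(p_*\sqrt d)$ turns it into $\kappa_*\log(y\sqrt d)$. Both values equal $J(\varepsilon)$. ∎

### E. A transition in the moments

**Result 2.** Fix $d\ge2$, $\kappa>0$, and the sizes of $A$ and $B$. The random MPS ensemble satisfies

$$
\lim_{D\to\infty}\limsup_{r\to\infty}\frac1r\log[T]_{\kappa D}=\max\left\{-\frac12\log d,\ \frac{\Lambda(\kappa)}\kappa\right\}.
$$

The same holds with $\liminf$ in place of $\limsup$.

*Proof.* For $\kappa\ge1$, the upper bound follows from $T\le C\eta_r$, Proposition 2, and Eq. (18). For $\kappa<1$, it follows from the monotonicity of $[T]_k$ in $k$, because $\kappa_*>1$.

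For $k=\kappa D\ge2$, Eq. (10) and Jensen's inequality give

$$
[T]_k\ge\tfrac12\Pr(\mathcal E)^{1/k}\sqrt\nu.
$$

The choice $m=0$ yields the first term of the maximum. The choice $m=r$ and $p=p_\kappa$ yields the second, by Eqs. (6) and (18). ∎

Strict convexity of $\Lambda$ makes the derivative of $\Lambda(\kappa)/\kappa$ positive. The limit therefore has a kink at $\kappa_*$.

## V. ATYPICAL CORRELATIONS IN TWO DIMENSIONS

Correlations can now travel along any of $h$ rows. For low moments, Ref. [5] showed that the bottom row dominates. We need this for moments whose order grows faster than $D^{3/2}$.

### A. Transfer maps

Let $\mathcal X_j$ be the space of Hermitian operators on the horizontal bonds that act trivially above row $j$ and have zero partial trace over row $j$. The traceless Hermitian operators are the orthogonal sum of $\mathcal X_1,\dots,\mathcal X_h$.

For $X\in\mathcal X_j$, the gates above row $j$ cancel in $\mathcal T(X)$ because they are isometries. Hence $X\mapsto\mathcal T(X)^\circ$ is block triangular in every realization. This is the unaveraged form of the triangularity used in Ref. [5]. We denote the diagonal blocks by $\mathcal T^{(j)}$.

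The first block is the map of Proposition 2 with $q=dD$. We bound the others in Appendix B.

**Proposition 3.** Let $j\ge2$ and $2D\log D\le k\le D^2$. There is a constant $C$, depending only on $d$ and $j$, such that every $X\in\mathcal X_j$ satisfies

$$
\big[\|\mathcal T^{(j)}(X)\|_2\big]_k\le C\left[D^{-1/2}+\left(\frac k{D^2}\right)^{3/2}\sqrt{\log D}\right]\|X\|_2. \tag{19}
$$

### B. The optimal rate

**Result 3.** Fix $d\ge2$, $0<\varepsilon<1$, and the sizes of $A$ and $B$, which occupy rows $1,\dots,h$. For each $\mathcal C\in\{N,T^2,I\}$, the random isoTNS ensemble satisfies

$$
R\simeq d^{(1+\varepsilon)/2}D^{(3+\varepsilon)/2}.
$$

*Proof.* Set $y=\mu^{(1-\varepsilon)/2}$ and $k=ny$. As $D\to\infty$,

$$
y=(1+o(1))(dD)^{-(1-\varepsilon)/2},\qquad k=(1+o(1))\,d^{(1+\varepsilon)/2}D^{(3+\varepsilon)/2}.
$$

We must show that $R\simeq k$. For large $D$, this $k$ meets the conditions of Propositions 2 and 3.

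**Step 1.** We bound the diagonal blocks. Since $k/D\to\infty$, Stirling's formula gives $\gamma_D=(1+o(1))k/e$. Therefore

$$
[g]_k\le\gamma_D/n=(1+o(1))\,y/e.
$$

Because $y\sqrt D\to\infty$, both $q^{-1/2}$ and $\sqrt y\,D^{-1/4}$ are $o(y)$. By Proposition 2, the growth factor per column of the first block is at most $(1+o(1))y/e$. By Proposition 3, that of every other block is at most

$$
C\big(D^{-1/2}+y^{3/2}\sqrt{\log D}\big)=o(y).
$$

**Step 2.** Each block of a product of $r$ block-triangular maps is a sum of at most $(r+1)^h$ terms. Each term consists of at most $h$ runs of diagonal blocks, separated by off-diagonal blocks. The runs are independent, and the off-diagonal blocks are bounded by a constant at fixed $D$. Thus $\zeta_k$ is at most the largest growth factor of a diagonal block. Lemma 1 and Step 1 give $R_-\ge(1-o(1))k$.

**Step 3.** Apply Proposition 1 with $m=r$ and $p=(1+1/D)y/\theta$, which is less than $1$ for large $D$. Then $\theta p>y$, so $\nu/2\ge Ky^{2r}$ for large $r$. The variable $g$ is at least the squared overlap with one random unit vector. Hence $\Pr(g\ge p)\ge(1-p)^{n-1}$. Equations (3) and (11) give

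$$
R_+\le-(n-1)\log(1-p)+2\log(1/y)=(1+o(1))k.\qquad∎
$$

Discarding sites cannot increase $I$. The upper bound on the probability therefore also holds for arbitrary subsets of $A$ and $B$, including those that avoid the hypersurface.

## VI. CONCLUSION

We have found the optimal exponents in the typicality bounds of Ref. [5], to leading order at large bond dimension. For MPS, the rate is linear in $D$, and the moments of the correlations change their decay length at order $\kappa_*D$. For isoTNS with subsystems of fixed height on the hypersurface, the rate grows as $D^{(3+\varepsilon)/2}$. In both cases, conditioning one overlap per column attains the rate.

Our bounds match only when $D\to\infty$ after $r\to\infty$. The exact rate at fixed $D$ remains undetermined. So does the two-dimensional rate when the distance from the hypersurface grows with $r$, a regime that our construction does not cover.

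## APPENDIX A: PROOF OF LEMMA 1

Constants in this Appendix may depend on $d$, $D$, $k$, $K$, and the sizes of $A$ and $B$. The difficulty is that a quadratic bound on $I$ involves the inverse of a bond state. We avoid small eigenvalues by choosing where to cut the network.

**Step 1.** Let $E$ denote the $h$ horizontal bonds leaving $A$. Restricting to the support of $\varrho_A$, write

$$
\varrho_{AE}=(\varrho_A^{1/2}\otimes\mathbb 1)\,\Omega\,(\varrho_A^{1/2}\otimes\mathbb 1).
$$

Then $\Omega\ge0$ and $\operatorname{tr}_E\Omega=\mathbb 1$, so $\|\Omega\|_2\le C$.

Let $\Phi_m$ be the channel of the first $m$ columns after $A$, and put $\sigma_m=\Phi_m(\varrho_E)$. Let $\eta'_m$ be the Hilbert-Schmidt operator norm of $\Phi_m$ on traceless Hermitian matrices. By duality, $\eta'_m$ has the law of $\eta_m$, and $\eta'_r=\eta_r$. The map

$$
\omega\mapsto\Phi_m(\omega)-\operatorname{tr}(\omega)\sigma_m=\Phi_m\big(\omega-\operatorname{tr}(\omega)\varrho_E\big)
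$$

has norm at most $C\eta'_m$. With $\tau=\varrho_A\otimes\sigma_m$, it follows that

$$
\varrho':=(\mathrm{id}\otimes\Phi_m)(\varrho_{AE})=\tau+(\varrho_A^{1/2}\otimes\mathbb 1)\,\Omega'\,(\varrho_A^{1/2}\otimes\mathbb 1),\qquad\|\Omega'\|_\infty\le C\eta'_m.
$$

For every $m\le r$, the subsystem $B$ is produced from these bonds by a channel. Taking $m=r$ gives $T\le C\eta_r$.

Suppose now that $\sigma_m\ge t\mathbb 1$ with $t>0$. Then $\varrho'=\tau+\tau^{1/2}Q\tau^{1/2}$ with $\|Q\|_\infty\le C\eta'_m/t$. We use data processing and bound the relative entropy by the Petz-Rényi divergence of order two:

$$
I\le\log\operatorname{tr}(\varrho'^2\tau^{-1})=\log\big[1+\operatorname{tr}(\tau Q^2)\big]\le(C\eta'_m/t)^2. \tag{A1}
$$

**Step 2.** The Kraus operators of $2D$ consecutive columns almost surely span the full matrix algebra on the $h$ bonds. Indeed, the determinant of the Choi matrix is real analytic on a connected manifold of isometries, so one example suffices.

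For this example, let each gate act as the identity on the vertical bond and as $(|0\rangle\otimes\mathbb 1+|1\rangle\otimes U)/\sqrt2$ on the horizontal bond. Take $U$ to be the clock matrix in the first $D$ columns and the shift matrix in the others. Up to scalars, the Kraus operators include all tensor products of Weyl operators, which span the algebra.

A channel with a positive definite Choi matrix has uniformly positive definite outputs. Let $\pi(t)$ be the probability that a group of $2D$ columns has some output state with an eigenvalue below $t$. Then $\pi(t)\to0$ as $t\to0$.

**Step 3.** Fix $0<\delta<1$, and divide the last $\lfloor\delta r\rfloor$ columns before $B$ into groups of $2D$. The groups are independent. Except with probability $\pi(t)^{\lfloor\delta r/(2D)\rfloor}$, some $m\in[(1-\delta)r,r]$ therefore satisfies $\sigma_m\ge t\mathbb 1$.

With $y=\mu^{(1-\varepsilon)/2}$, Eq. (A1) and Markov's inequality give

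$$
\Pr(I\ge Ky^{2r})\le\pi(t)^{\lfloor\delta r/(2D)\rfloor}+\sum_{(1-\delta)r\le m\le r}\left(\frac{C[\eta_m]_k}{t\,y^r}\right)^k.
$$

Take the exponential rate as $r\to\infty$, then let $t\to0$, and finally let $\delta\to0$. This proves Eq. (17) for $I$. Equation (3) extends it to $N$ and $T^2$. ∎

## APPENDIX B: PROOF OF PROPOSITION 3

Constants in this Appendix depend only on $d$ and $j$. We discard the rows above $j$, which rescales both sides of Eq. (19) equally. Besides Eq. (5), we use two standard estimates.

The first is the matrix Khintchine inequality [19, Chap. 4]. Let $Z$ be a linear combination of fixed matrices of size at most $m\ge2$, with independent standard real or complex Gaussian coefficients. Then

$$
\mathbb E\|Z\|_\infty^2\le C\log m\,\max\big\{\|\mathbb EZZ^\dagger\|_\infty,\|\mathbb EZ^\dagger Z\|_\infty\big\}. \tag{B1}
$$

The second concerns a random seminorm $\phi$ on $\mathbb C^D$. The unit sphere has a $1/2$-net of at most $5^{2D}$ points. For $k\ge D$, this gives

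$$
\Big[\max_{|f|=1}\phi(f)\Big]_k\le50\max_{|f|=1}[\phi(f)]_k. \tag{B2}
$$

**Step 1.** We compare a gate with a Gaussian matrix. Let $G$ be Gaussian of size $n\times m$, where $m=D^2$ and $n=dm$. In the polar decomposition $G=VS$, the isometry $V$ is Haar random and independent of $S$. The law of $S$ is invariant under unitary conjugation. Hence, for every matrix $H$,

$$
\mathbb E(G\mid V)=c_0V,\qquad \mathbb E(G^\dagger HG\mid V)=c_1V^\dagger HV+c_2\operatorname{tr}(V^\dagger HV)\mathbb 1, \tag{B3}
$$

where $c_2$ is a scalar and

$$
c_0=\frac{\mathbb E\operatorname{tr}S}m,\qquad c_1=\frac{\mathbb E(\operatorname{tr}S)^2-n}{m^2-1}.
$$

We have $\mathbb E\operatorname{tr}S^2=nm$ and $\mathbb E\operatorname{tr}S^4=nm(n+m)$. Hölder's inequality gives

$$
(\mathbb E\operatorname{tr}S)^2\ge\frac{n^2m^2}{n+m}\ge\frac23nm^2.
$$

Thus $c_0\ge\sqrt n/2$ and $c_1\ge n/2$. In particular, by Jensen's inequality, we may replace $V$ by $2G/\sqrt n$ when bounding moments of a seminorm of $V$.

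**Step 2.** Let $H$ be traceless and Hermitian, and let $G$ now be Gaussian with $D$ columns. We show that, for $D\le k\le D^2$,

$$
\big[\|G^\dagger HG\|_2\big]_k\le C\big(D\|H\|_2+k\|H\|_\infty\big). \tag{B4}
$$

Let $G'$ be an independent copy of $G$. Since $\mathbb EG'^\dagger HG'=0$, subtracting $G'^\dagger HG'$ can only increase the moment. Rotating to the independent matrices $(G\pm G')/\sqrt2$ then bounds the left-hand side by $2[\|G'^\dagger HG\|_2]_k$.

Apply Eq. (5) in $G'$. It bounds $[\|G'^\dagger HG\|_2]_k$ by

$$
\sqrt D\,\big[\|HG\|_2\big]_k+C\sqrt k\,\big[\|HG\|_\infty\big]_k.
$$

Equations (5) and (B2) also give

$$
\big[\|HG\|_2\big]_k\le\sqrt D\|H\|_2+C\sqrt k\|H\|_\infty,\qquad \big[\|HG\|_\infty\big]_k\le C\big(\|H\|_2+\sqrt k\|H\|_\infty\big).
$$

These estimates prove Eq. (B4).

**Step 3.** We read the lower gates sideways. Write a gate in $D\times D$ blocks $V_{sw,v}$ acting on the horizontal bond. Here $s$ is the physical index, $w$ is the vertical output, and $v$ is the vertical input. The first $i$ gates of the column have Kraus operators

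$$
K^{(i)}_{\mathbf ss,w}=\sum_vV^{(i)}_{sw,v}\otimes K^{(i-1)}_{\mathbf s,v},\qquad K^{(0)}_v=\delta_{v0},
$$

where $\mathbf s$ lists the earlier physical indices. They satisfy $\sum_{\mathbf s,v}K^{(i)\dagger}_{\mathbf s,v}K^{(i)}_{\mathbf s,v}=\mathbb 1$. Define

$$
\widehat K^{(i)}_{\mathbf s}=\sum_v\langle v|\otimes K^{(i)}_{\mathbf s,v},\qquad u_i=\sum_{\mathbf s}\|\widehat K^{(i)}_{\mathbf s}\|_\infty^2,\qquad \ell_i=\sum_{\mathbf s}\max_{|f|=1}\|\widehat K^{(i)}_{\mathbf s}(f\otimes\mathbb 1)\|_\infty^2.
$$

The last two sums have $d^i$ terms. We claim that, for $1\le i<j$,

$$
[u_i]_k\le C,\qquad[\ell_i]_k\le Ck/D^2. \tag{B5}
$$

Let $V_s^\Gamma=\sum_{v,w}V^{(i)}_{sw,v}\otimes|v\rangle\langle w|$. Up to the order of tensor factors,

$$
\widehat K^{(i)}_{\mathbf ss}=(\mathbb 1\otimes\widehat K^{(i-1)}_{\mathbf s})(V_s^\Gamma\otimes\mathbb 1).
$$

Hence $u_i\le u_{i-1}\sum_s\|V_s^\Gamma\|_\infty^2$, with $u_0=1$. A Gaussian $D^2\times D^2$ matrix has expected operator norm at most $CD$. By Step 1 and Eq. (5),

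$$
\big[\|V_s^\Gamma\|_\infty\big]_{2k}\le C(D+\sqrt k)/\sqrt n\le C.
$$

Independence of the gates gives the first bound in Eq. (B5).

For the second bound, condition on the gates below row $i$, and fix $\mathbf s$, $s$, and $f$. Step 1 replaces $\widehat K^{(i)}_{\mathbf ss}(f\otimes\mathbb 1)$ by $2Z/\sqrt n$, where

$$
Z=\sum_vG_v\otimes K^{(i-1)}_{\mathbf s,v}
$$

and the $G_v$ are independent Gaussian $D\times D$ matrices. We have $\|\mathbb EZZ^\dagger\|_\infty\le Du_{i-1}$ and $\|\mathbb EZ^\dagger Z\|_\infty\le D$.

The function $\|Z\|_\infty$ is $1$-Lipschitz in $(G_v)$. To see this, factor $Z$ into a block row of the $G_v\otimes\mathbb 1$ and a block column of the $\mathbb 1\otimes K^{(i-1)}_{\mathbf s,v}$, which is a contraction. Equations (5) and (B1) now give

$$
\big[\|Z\|_\infty\big]_{2k}^2\le C\big[D(1+u_{i-1})\log D+k\big].
$$

Take the maximum over $f$ with Eq. (B2), and then average over the lower gates. Since $k\ge 2D\log D$, the second bound in Eq. (B5) follows.

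**Step 4.** We absorb the lower gates into $X$. Condition on them, and drop the index $j-1$ from $\widehat K$, $u$, and $\ell$. Let $\mathcal H$ be the space of the lower horizontal bonds. Define the Hermitian operator

$$
W=\sum_{\mathbf s}(\mathbb 1\otimes\widehat K_{\mathbf s})^\dagger X(\mathbb 1\otimes\widehat K_{\mathbf s})
$$

on $\mathbb C^D\otimes\mathbb C^D\otimes\mathcal H$. The first two factors are the horizontal output and the vertical input of gate $j$. The partial trace of $W$ over the first factor vanishes, because that of $X$ does. Moreover,

$$
\|W\|_2\le u\|X\|_2,\qquad\|\operatorname{tr}_{\mathcal H}W^2\|_\infty\le u\ell\,\|X\|_2^2. \tag{B6}
$$

The first inequality is immediate. For the second, take a unit vector with Schmidt decomposition $\psi=\sum_ia_ie_i\otimes f_i$. Then

$$
\|W(\psi\otimes\mathbb 1)\|_2\le\sum_{\mathbf s}\|\widehat K_{\mathbf s}\|_\infty\sum_ia_i\|X(e_i\otimes\mathbb 1)\|_2\,\|\widehat K_{\mathbf s}(f_i\otimes\mathbb 1)\|_\infty\le\sqrt{u\ell}\,\|X\|_2,
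$$

by the Cauchy-Schwarz inequality in $i$ and then in $\mathbf s$. The square of the left-hand side is $\psi^\dagger(\operatorname{tr}_{\mathcal H}W^2)\psi$.

**Step 5.** We average over gate $j$. Let $\mathcal T_G(X)$ be the expression $\mathcal T(X)$ with that gate replaced by a Gaussian matrix $G$. Expand $X$ in product operators and apply Eq. (B3). The term proportional to $c_2$ acts trivially on row $j$, so the projection onto $\mathcal X_j$ removes it. Jensen's inequality gives

$$
\big[\|\mathcal T^{(j)}(X)\|_2\big]_k\le\frac2n\big[\|\mathcal T_G(X)\|_2\big]_k. \tag{B7}
$$

Move the vertical input index of $G$ from its columns to its rows. The result $\widetilde G$ is a Gaussian $dD^3\times D$ matrix, and

$$
\mathcal T_G(X)=(\widetilde G\otimes\mathbb 1_{\mathcal H})^\dagger(\mathbb 1_{dD}\otimes W)(\widetilde G\otimes\mathbb 1_{\mathcal H}).
$$

Write $W=\sum_\beta W_\beta\otimes M_\beta$, where the $M_\beta$ are an orthonormal basis of Hermitian operators on $\mathcal H$. Each $W_\beta$ is Hermitian and traceless. Let $W_z=\sum_\beta z_\beta W_\beta$, with independent standard real Gaussian variables $z_\beta$. Then

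$$
\|\mathcal T_G(X)\|_2^2=\mathbb E_z\|\widetilde G^\dagger(\mathbb 1_{dD}\otimes W_z)\widetilde G\|_2^2,\qquad\mathbb E_zW_z^2=\operatorname{tr}_{\mathcal H}W^2.
$$

Minkowski's inequality and Eq. (B4), followed by Eqs. (B1) and (B6), yield

$$
\big[\|\mathcal T_G(X)\|_2\big]_k^2\le C\,\mathbb E_z\big(D^3\|W_z\|_2^2+k^2\|W_z\|_\infty^2\big)\le C\big(D^3u^2+k^2u\ell\log D\big)\|X\|_2^2.
$$

By Eq. (B7), conditionally on the lower gates,

$$
\big[\|\mathcal T^{(j)}(X)\|_2\big]_k\le C\left(D^{-1/2}u+\frac k{D^2}\sqrt{u\ell\log D}\right)\|X\|_2.
$$

Finally, average over the lower gates using $[\sqrt{u\ell}]_k\le\sqrt{[u]_k[\ell]_k}$ and Eq. (B5). This gives Eq. (19). ∎
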